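# Listing Near-Optimal Partitions of Nominal Attributes for All Concave Impurity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to split a nominal attribute with $n$ values among the $L$ branches of a $k$-class decision tree is to compute a list of candidate partitions from the data, and to use the impurity measure only to choose among them. We ask how long the list must be, in the worst case, if it is to contain a partition within a factor $1+\varepsilon$ of the minimum for every concave impurity measure. Fix $k$ and $L$, and let $D=k(L-1)$. For $\varepsilon=0$ and $k\ge3$ the answer is $\Theta(n^{D-1})$. We show that for every fixed $\varepsilon>0$ it is $\Theta(n^{\lfloor D/2\rfloor})$. Thus an arbitrarily small tolerance roughly halves the exponent, and no larger tolerance lowers it further.

The worst cases have very large class counts. In terms of the number of examples $N$, and for fixed $\varepsilon>0$, a list of length $O((\log N)^{\lfloor k(L-H_L)\rfloor})$ suffices, where $H_L$ is the harmonic number. This is best possible when $L=2$ or $L!$ divides $k$. For binary trees we give an explicit procedure. We also determine how many orderings of the values are needed and, up to a logarithmic factor, how many impurity evaluations an adaptive search needs.

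**Keywords:** approximation, concave impurity, decision tree, nominal attribute, relative excess, shallow cutting

## 1. Introduction

The values of a nominal attribute can be divided among the branches of a tree node in exponentially many ways, and only some of these can be tried. For binary trees, Coppersmith, Hong and Hosking (1999) consider two lists of candidates. The first consists of the splits induced by hyperplanes in the class probability space. It always contains an optimal split, but with $n$ values and $k$ classes it can have $\sum_{i=1}^{k-1}\binom{n-1}{i}$ members (Cover, 1965). The second consists of the $n-1$ splits along the first principal component. It can miss the optimum, and they judge it by its *relative excess*, the fraction by which the impurity of its best member exceeds the minimum.

Both lists are computed without reference to the impurity measure. We ask what lies between them: how long must such a list be to guarantee a relative excess of at most $\varepsilon$, whichever concave measure is used?

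Let $A$ be the set of attribute values. The contingency matrix gives each $\alpha\in A$ a nonzero vector $\mathbf n^\alpha=(n^\alpha_1,\dots,n^\alpha_k)$ of nonnegative integer class counts. Write $\mathbf n(S)=\sum_{\alpha\in S}\mathbf n^\alpha$, and let $N$ be the total number of examples. A partition $(B_1,\dots,B_L)$ of $A$, in which bins may be empty, has total impurity $\sum_\ell I(\mathbf n(B_\ell))$, where $I$ is a frequency-weighted impurity measure. Throughout, $k\ge2$ and $L\ge2$ are fixed, implied constants may depend on them, and

$$D=k(L-1),\qquad H_L=1+\tfrac12+\dots+\tfrac1L .$$

In Section 2 we show that $O(n^{\lfloor D/2\rfloor})$ partitions suffice for each fixed $\varepsilon>0$. For binary trees this replaces Cover's exponent $k-1$ by $\lfloor k/2\rfloor$. In Section 3 we prove a matching lower bound, using counts that are exponential in $n$. In Section 4 we discuss earlier work and bound the length of the list in terms of $N$. Section 5 treats binary trees, Section 6 gives examples, and Section 7 concludes.

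## 2. An upper bound on the length of a list

**Definition 1.** A *concave impurity measure* is a concave function $i$ on the simplex of class probability vectors that vanishes at the vertices. Its frequency-weighted form is $I(\mathbf x)=|\mathbf x|\,i(\mathbf x/|\mathbf x|)$, where $|\mathbf x|=\sum_jx_j$ and $I(\mathbf 0)=0$.

This is the definition of Coppersmith et al. (1999), except that concavity need not be strict. Like them, we do not assume symmetry in the classes. Both points are taken up at the end of Section 3. The function $I$ is nonnegative, homogeneous and superadditive, and hence nondecreasing in each coordinate.

**Definition 2.** Let $\varepsilon\ge0$. A partition is *acceptable* for a measure if its total impurity is at most $1+\varepsilon$ times the minimum. A list of partitions is *$\varepsilon$-complete* if it contains an acceptable partition for every concave impurity measure. Let $V(n,\varepsilon)$ be the maximum, over contingency matrices with at most $n$ values, of the length of the shortest $\varepsilon$-complete list. Define $E(N,\varepsilon)$ in the same way for matrices with at most $N$ examples.

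We first replace impurities by linear costs. Choose a *home* bin for each class. A *cell* is a pair $d=(\ell,j)$ in which bin $\ell$ is not the home of class $j$, so there are $D$ cells. A *weight vector* $\mathbf w\in\mathbb R_{\ge0}^D$ gives a weight to each cell, and we set $w_{\ell j}=0$ when $\ell$ is the home of $j$. Putting $\alpha$ in bin $\ell$ costs $\sum_jw_{\ell j}n^\alpha_j$. The cheapest partition therefore costs

$$c(\mathbf w)=\sum_\alpha c_\alpha(\mathbf w),\qquad c_\alpha(\mathbf w)=\min_\ell\sum_jw_{\ell j}n_j^\alpha .$$

A list *serves* $\mathbf w$ if one of its members costs at most $(1+\varepsilon)c(\mathbf w)$. The next lemma is an approximate form of the $L$-vector condition of Coppersmith et al. (1999, Theorem 1).

**Lemma 1.**

(i) *A list that serves every strictly positive weight vector, for every choice of homes, is $\varepsilon$-complete.*

(ii) *If there is an $\varepsilon$-complete list of length $K$, then some list of length at most $L^LK$ serves every weight vector.*

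**Proof:** For (i), note first that by continuity the list serves all nonnegative weight vectors. Let $(B_1,\dots,B_L)$ be optimal for $I$. For each $\ell$, minimize $\mathbf v\cdot\mathbf n(B_\ell)$ subject to $\mathbf v\ge\mathbf 0$ and

$$\mathbf v\cdot\mathbf n(T)\ge I(\mathbf n(T))\quad\text{for all }T\subseteq A .$$

The dual program maximizes $\sum_Ty_TI(\mathbf n(T))$ subject to $y_T\ge0$ and $\sum_Ty_T\mathbf n(T)\le\mathbf n(B_\ell)$. By homogeneity and superadditivity its value is $I(\mathbf n(B_\ell))$. So there is a feasible $\mathbf v^\ell$ with $\mathbf v^\ell\cdot\mathbf n(B_\ell)=I(\mathbf n(B_\ell))$.

Let $z_j=\min_\ell v_j^\ell$, take a minimizing bin as the home of $j$, and put $w_{\ell j}=v^\ell_j-z_j$. The impurity of any partition is at most its cost plus $\mathbf z\cdot\mathbf n(A)$, with equality for the optimal partition. Since $\mathbf z\cdot\mathbf n(A)\ge0$, a partition of cost at most $(1+\varepsilon)c(\mathbf w)$ is acceptable.

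For (ii), the function $i(\mathbf p)=\min_\ell\sum_jw_{\ell j}p_j$ is a concave impurity measure, and its minimum total impurity is at most $c(\mathbf w)$. The impurity of a partition equals the cost after the contents of each bin are moved, as a whole, to the bin where they are cheapest. It therefore suffices to list all $L^L$ such rearrangements of each member. □

We may now fix one of the $L^k$ choices of homes. If $c(\mathbf w)=0$ for some strictly positive $\mathbf w$, then a single partition costs zero for all weights, so we assume that this does not happen. It is enough to serve an arbitrary *finite* set $\mathcal W$ of strictly positive weight vectors, with a length bound independent of $\mathcal W$. Indeed, there are finitely many lists of a given length, and if each failed on some vector, those vectors would form a finite counterexample.

Inequalities between vectors are coordinatewise. We say that $\mathbf b$ *dominates* $\mathbf a$ if $\mathbf a\le\mathbf b$. The *join* of a set of vectors is their coordinatewise maximum.

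**Lemma 2.** *Let $\mathbf b$ be a strictly positive weight vector, and let $t\ge1$ satisfy $\sum_\alpha\min\{1,c_\alpha(\mathbf b)\}\le t$. There is a list of $O(t^{D-1})$ partitions that, for every strictly positive $\mathbf w\le\mathbf b$, contains one of cost at most $c(\mathbf w)+1$.*

**Proof:** Call $\alpha$ heavy if $c_\alpha(\mathbf b)\ge1$, and light otherwise. At most $t$ values are heavy. For a cell $d=(\ell,j)$ define

$$\phi_d(x)=\sum_{\alpha\text{ light}}\min\{xn_j^\alpha,\,c_\alpha(\mathbf b)\}.$$

This function is continuous and nondecreasing, with values in $[0,t]$. Cut $[0,b_d]$ into at most $\lceil Dt\rceil$ intervals, on each of which it increases by at most $1/D$. Obtain $\mathbf w'$ by rounding each coordinate of $\mathbf w$ up to an endpoint.

Raise the coordinates from $\mathbf w$ to $\mathbf w'$ one at a time. As $x=w_d$ increases, $c_\alpha$ can grow only at rate $n_j^\alpha$, and only while $\ell$ is a cheapest bin for $\alpha$. During that time $xn_j^\alpha\le c_\alpha\le c_\alpha(\mathbf b)$, so for light $\alpha$ the corresponding term of $\phi_d$ grows at the same rate. Hence

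$$\sum_{\alpha\text{ light}}\bigl(c_\alpha(\mathbf w')-c_\alpha(\mathbf w)\bigr)\le1 .$$

Put each light value in its cheapest bin under $\mathbf w'$ and each heavy value in its cheapest bin under $\mathbf w$, breaking ties by index. Since $\mathbf w\le\mathbf w'$, this partition costs at most $c(\mathbf w)+1$ under $\mathbf w$.

The partition is determined by the position of $\mathbf w$ relative to $O(t)$ hyperplanes: one for each endpoint, and one for each heavy value and pair of bins. We may scale $\mathbf w$ up until $w_d=b_d$ for some $d$, since scaling back only reduces the additive error. Within each of these $D$ affine spaces of dimension $D-1$, the hyperplanes determine $O(t^{D-1})$ sign patterns. □

To cover $\mathcal W$ by few vectors $\mathbf b$ we use the shallow cutting lemma of Matoušek (1992), in the following form. *Given $m$ hyperplanes in general position in $\mathbb R^D$ and $1\le s\le m$, the points lying below at most $s$ of them can be covered by $O((m/s)^{\lfloor D/2\rfloor})$ closed, possibly unbounded, simplices, each with its interior crossed by at most $s$ of the hyperplanes.* The passage from halfspaces to dominance by exponential spacing is a known device (see Chan et al., 2011). We include it to obtain the exact statement needed.

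**Lemma 3.** *Consider a multiset of $m$ points in $\mathbb R^D$ and a finite set $\mathcal W$ of vectors, each dominating at most $s$ of the points, where $s\ge1$. Then $\mathcal W$ can be divided into $O(1+(m/s)^{\lfloor D/2\rfloor})$ groups, each with a join that dominates at most $2s$ of the points.*

**Proof:** We may assume $s\le m$. Replacing coordinates by their ranks, we may also assume that all coordinates are integers. Let $K=D^2+2$. Map a vector $\mathbf w$ to $\mathbf x(\mathbf w)=(K^{-w_d})_d$, and give each point $\mathbf a$ the linear function $g_{\mathbf a}(\mathbf x)=\sum_dK^{a_d}x_d$. Then $g_{\mathbf a}(\mathbf x(\mathbf w))\le D$ if $\mathbf a\le\mathbf w$, and $g_{\mathbf a}(\mathbf x(\mathbf w))\ge K$ otherwise.

Apply the cutting lemma to the hyperplanes $g_{\mathbf a}=D^2+1$. The comparisons below have slack, so the coefficients can first be perturbed into general position. Each $\mathbf x(\mathbf w)$ with $\mathbf w\in\mathcal W$ lies in some simplex $\Delta$ of the cutting. Choose a vertex $\mathbf y$ of $\Delta\cap\mathbb R^D_{\ge0}$ that minimizes $\sum_dy_d/x_d(\mathbf w)$. The minimum is at most $D$, so $\mathbf y\le D\,\mathbf x(\mathbf w)$. Group the vectors by the pair $(\Delta,\mathbf y)$. There are $O(1)$ groups for each simplex.

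Let $\mathbf b$ be the join of a group and $\mathbf w$ one of its members. Then $\mathbf y\le D\,\mathbf x(\mathbf b)$, so every point $\mathbf a\le\mathbf b$ has $g_{\mathbf a}(\mathbf y)\le D^2$. For such a point, either $\mathbf a\le\mathbf w$, or its hyperplane strictly separates $\mathbf y$ from $\mathbf x(\mathbf w)$ and so crosses $\Delta$. Each case accounts for at most $s$ points. □

**Theorem 1.** *Let $\varepsilon\ge0$ and $t=\min\{n,\lceil1/\varepsilon\rceil\}$, with $t=n$ when $\varepsilon=0$. Then*

$$V(n,\varepsilon)=O\bigl(n^{\lfloor D/2\rfloor}\,t^{\lceil D/2\rceil-1}\bigr),$$

*where the constant depends only on $k$ and $L$.*

**Proof:** A cheapest partition is determined by the position of $\mathbf w$ relative to $O(n)$ hyperplanes through the origin of $\mathbb R^D$. These have $O(n^{D-1})$ sign patterns, which settles the case $t=n$.

Otherwise $\varepsilon t\ge1$. Scale each member of $\mathcal W$ so that $c(\mathbf w)=t$. For each $\alpha$, let $\sigma$ range over the ways of choosing in every bin $\ell$ one cell $(\ell,j)$ with $n_j^\alpha>0$. There are at most $k^L$ such choices. Put

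$$X_{\alpha\sigma}(\mathbf w)=\min_{(\ell,j)\in\sigma}w_{\ell j}n_j^\alpha .$$

Choosing the largest term of the cost in each bin shows that

$$c_\alpha(\mathbf w)/k\le\max_\sigma X_{\alpha\sigma}(\mathbf w)\le c_\alpha(\mathbf w).\tag{1}$$

For each $\alpha$, $\sigma$ and $y\in\{1,\dots,n\}$, form the point that has coordinate $y/(n\,n_j^\alpha)$ in each cell $(\ell,j)\in\sigma$ and zero elsewhere. There are at most $k^Ln^2$ points. A vector $\mathbf w$ dominates exactly $\lfloor n\min\{1,X_{\alpha\sigma}(\mathbf w)\}\rfloor$ of those belonging to $(\alpha,\sigma)$. By (1), each member of $\mathcal W$ dominates at most $s=k^Lnt$ points.

Lemma 3 gives $O((n/t)^{\lfloor D/2\rfloor})$ groups. By (1) again, the join $\mathbf b$ of each group satisfies

$$\sum_\alpha\min\{1,c_\alpha(\mathbf b)\}\le k\,(2s/n+1)=O(t).$$

By Lemma 2, a list of $O(t^{D-1})$ partitions gives every member of the group a cost of at most $t+1\le(1+\varepsilon)t$. Multiplying the two counts and applying Lemma 1(i) proves the theorem. □

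## 3. A matching lower bound

We construct contingency matrices in which many independent choices must all be made correctly. Let each class $j$ rank the bins by a bijection $r_j$ onto $\{0,\dots,L-1\}$, with its home at rank 0. A bin of higher rank will be much more expensive for that class. For a set $B$ of bins write $r_j(B)=\max_{\ell\in B}r_j(\ell)$.

**Definition 3.** A *corner* is a set $Z$ of at least two cells, lying in distinct bins that form a set $B$, such that

(a) $r_j(\ell)=r_j(B)$ for each $(\ell,j)\in Z$;

(b) for each bin $\ell\notin B$ there is a class $j$ with $r_j(\ell)>r_j(B)$.

By (a), the cells of a corner belong to distinct classes. A corner remains a corner when further classes are added.

Fix a family of corners and integers $m\ge1$ and $M\ge\max\{k,3\}$. Let $W=2Lm+1$. For each corner $Z$, with bins $B$, and each vector $\mathbf a=(a_d)_{d\in Z}$ of nonnegative integers with sum $|Z|m$, create a value $(Z,\mathbf a)$ with counts

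$$n_j=\begin{cases}M^{-2Wr_j(B)+a_d}&\text{if $Z$ has a cell $d$ in class $j$,}\\ M^{-2Wr_j(B)-W}&\text{otherwise.}\end{cases}\tag{2}$$

Multiplying all counts by $M^{2LW}$ makes them integers and changes no ratio of impurities. A corner contributes $O(m^{|Z|-1})$ values, and $\log N=O(m\log M)$. For $\mathbf t\in\{0,\dots,Lm\}^D$, give each cell $d=(\ell,j)$ the weight

$$w^{\mathbf t}_d=M^{2Wr_j(\ell)-t_d}.\tag{3}$$

**Lemma 4.**

(i) *With the counts (2) and weights (3), the value $(Z,\mathbf a)$ costs between $M^{a_d-t_d}$ and $2M^{a_d-t_d}$ in the bin of a cell $d\in Z$. In any other bin it costs at least $M^{Lm+1}$.*

(ii) *Suppose the corners are disjoint, and let $e=\sum_Z(|Z|-1)$. If $M$ is large enough in terms of $k$, $L$ and $\varepsilon$, every $\varepsilon$-complete list has $\Omega(m^e)$ members. The implied constant does not depend on $\varepsilon$.*

**Proof:** For (i), in the bin of $d$ the class of $d$ contributes $M^{a_d-t_d}$. By (a), each other class contributes at most $M^{-W}\le M^{a_d-t_d-1}$. In a bin outside $B$, the class supplied by (b) contributes at least $M^{2W-Lm-W}=M^{Lm+1}$.

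For (ii), consider the vectors $\mathbf t$ that vanish outside the corners and whose entries on each corner $Z$ are multiples of $|Z|$ with sum $|Z|m$. There are $\Omega(m^e)$ of them. By (i), the values of $Z$ contribute to $c(\mathbf w^{\mathbf t})$ at most

$$2\sum_{\mathbf x}2^{\min_dx_d},$$

where $\mathbf x$ ranges over the integer vectors indexed by $Z$ with sum zero. The series converges, because the number of such vectors with minimum $-y$ grows polynomially in $y$. Thus $c(\mathbf w^{\mathbf t})\le C$ for a constant $C=C(k,L)$. Take $M>(1+\varepsilon)C$. A partition that serves $\mathbf w^{\mathbf t}$ must then put each $(Z,\mathbf a)$ in the bin of a cell $d\in Z$ with $a_d\le t_d$.

If $\mathbf t$ and $\mathbf t'$ differ on $Z$, then

$$\sum_{d\in Z}\min\{t_d,t'_d\}\le|Z|m-|Z| .$$

So some value $(Z,\mathbf a)$ has $a_d>\min\{t_d,t_d'\}$ for every $d\in Z$, and no partition serves both $\mathbf w^{\mathbf t}$ and $\mathbf w^{\mathbf t'}$. Now apply Lemma 1(ii). □

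**Theorem 2.** *With constants depending only on $k$ and $L$:*

(i) *$V(n,\varepsilon)=\Omega(n^{\lfloor D/2\rfloor})$ for every $\varepsilon\ge0$, however large;*

(ii) *$V(n,0)=\Omega(n^{D-1})$ if $k\ge3$.*

**Proof:** We use corners of two cells, so that we can take $m=\Theta(n)$. Regard these corners as the edges of a graph on the $D$ cells. For (i), Lemma 4(ii) shows that it suffices to find rankings for which the graph has a matching of size $\lfloor D/2\rfloor$.

Suppose class $j$ ranks the bins by the key $-\ell$ and class $j'$ by the key $\ell$, larger keys having higher rank. The pairs $\{(\ell,j),(\ell+1,j')\}$, $1\le\ell<L$, are corners, and they match all the cells of these two classes. This settles even $k$ and reduces odd $k$ to $k=3$.

Let classes 1, 2 and 3 rank the bins by the keys $\ell+(-1)^\ell$, $\ell-(-1)^\ell$ and $-\ell$ respectively. Denote by $X_\ell$, $Y_\ell$ and $R_\ell$ the pairs $(\ell,j)$ whose keys are $\ell+1$, $\ell-1$ and $-\ell$. The homes are $Y_1$, $Y_2$ and $R_L$, and all other pairs are cells. Whenever the indices are in range,

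$$\{X_\ell,X_{\ell+1}\},\qquad\{R_\ell,X_{\ell+1}\},\qquad\{R_\ell,Y_{\ell+2}\}$$

are corners. Condition (a) follows by comparing keys. For (b), a bin with a smaller index than both bins outranks them in class 3, and any other bin $\ell'$ outranks them in the class of $X_{\ell'}$. Match $R_\ell$ with $Y_{\ell+2}$ for $1\le\ell\le L-2$. The remaining cells form the path $X_1,\dots,X_L,R_{L-1}$, so at most one cell need stay unmatched. This proves (i).

For (ii), note that this three-class graph is connected. Give every further class $j$ the key $-\ell$. Its cell $(\ell,j)$ is adjacent to $X_{\ell+1}$, so the graph on all $D$ cells is connected. Build the matrix from all its edges, and let the entries of $\mathbf t$ range over the multiples of 4 in $[0,2m]$.

Suppose that on some edge $Z=\{d,d'\}$ we have $t_d-t_{d'}<t'_d-t'_{d'}$. There is a value $(Z,\mathbf a)$ with $a_d-a_{d'}=t_d-t_{d'}+2$. By Lemma 4(i), its unique cheapest bin is that of $d'$ under $\mathbf w^{\mathbf t}$ and that of $d$ under $\mathbf w^{\mathbf t'}$. By connectivity, a partition can therefore be cheapest for two of the vectors only if $\mathbf t-\mathbf t'$ is constant. Each partition serves $O(m)$ of the $\Omega(m^D)$ vectors, and Lemma 1(ii) completes the proof. □

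*Remark.* The lower bounds hold for strictly concave measures as well. Adding a sufficiently small multiple of the Gini index leaves every unacceptable partition unacceptable.

*Remark.* With one extra class, the same lower bounds hold for symmetric measures. Give each home the weight 1, which does not affect Lemma 4(i). With $\delta=M^{-2LW}$, multiply the counts (2) of class $j$ by $\delta^j$ and its weights by $\delta^{-j}$. Add a class 0 that has count 1 in every value and weight 0 in every bin. Counts now decrease with $j$ and weights increase. By the rearrangement inequality, minimizing also over permutations of the classes changes no cost, and it yields a symmetric concave impurity measure.

## 4. Other bounds and the dependence on the number of examples

For two classes and two bins, Breiman et al. (1984) showed that the $n-1$ splits along one ordering form a 0-complete list. Chou (1991), Burshtein et al. (1992) and Coppersmith et al. (1999) gave conditions for optimality for general $k$ and $L$. The exact upper bound $O(n^{D-1})$ is known from the theory of partition polytopes; see Aviran and Onn (2002), who proved the lower bound $\Omega(n^{\lfloor(k-1)/2\rfloor L})$ for the number of vertices. We include the exact case to show how much a tolerance saves.

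Work on approximation has concentrated on particular measures, with $k$ allowed to be large. Laber et al. (2018) treat measures $\sum_jf(p_j)$ in which $f$ satisfies a further inequality that holds for the Gini index and entropy. For binary splits they obtain a factor 2 from at most $2^k$ orderings and a factor $3+\sqrt3$ from one. Cicalese et al. (2019) treat more bins, and Laber and Murtinho (2019) give an approximation scheme for the Gini index. Theorem 4 below shows that, for $k\ge4$, no number of orderings depending only on $k$ gives a finite factor for all concave measures.

The closest general result is that of Papadimitriou and Yannakakis (2000) on approximate Pareto sets. Applied to the numbers of examples in the $D$ cells, it gives $E(N,\varepsilon)=O((\log N)^{D-1})$ for fixed $\varepsilon>0$. The next theorem lowers this exponent in every case except $k=L=2$. Its counting step uses the random-order idea from the satisfiability coding lemma of Paturi et al. (1997).

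**Theorem 3.** *Fix $\varepsilon>0$, and let $k'=L!\,\lfloor k/L!\rfloor$. Then*

$$E(N,\varepsilon)=O\bigl((\log N)^{\lfloor k(L-H_L)\rfloor}\bigr)\quad\text{and}\quad E(N,\varepsilon)=\Omega\bigl((\log N)^{\max\{\lfloor D/2\rfloor,\;k'(L-H_L)\}}\bigr).$$

*The exponents agree when $L=2$ and when $L!$ divides $k$.*

**Proof:** For the upper bound, scale the members of $\mathcal W$ so that $c(\mathbf w)=1$. There are $O(1)$ systems of rankings, so we may fix one and assume that every $\mathbf w\in\mathcal W$ is *consistent* with it, meaning that $w_{\ell j}$ is nondecreasing in $r_j(\ell)$.

Say that the cell $(\ell,j)$ *covers* bin $\ell'$ if $r_j(\ell')\ge r_j(\ell)$. Let $\mathcal Z$ be the family of inclusion-minimal sets of cells that cover all bins. A cell $(\ell,j)\in Z\in\mathcal Z$ leaves $r_j(\ell)$ bins uncovered. Each other cell of $Z$ must be the only one to cover one of those bins, so

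$$|Z|\le r_j(\ell)+1\quad\text{whenever }(\ell,j)\in Z .\tag{4}$$

Define $c_Z(\mathbf w)=\sum_\alpha\min_{(\ell,j)\in Z}w_{\ell j}n_j^\alpha$. For consistent $\mathbf w$,

$$\max_{Z\in\mathcal Z}c_Z(\mathbf w)\le c(\mathbf w)\le k\sum_{Z\in\mathcal Z}c_Z(\mathbf w).\tag{5}$$

The first inequality holds because $\alpha$ costs at least $w_{\ell j}n_j^\alpha$ in every bin that $(\ell,j)$ covers. For the second, take in each bin the cell contributing most to the cost of $\alpha$. Each contributes at least $c_\alpha(\mathbf w)/k$, and these cells include a member of $\mathcal Z$.

Let $\Gamma$ consist of the numbers $2^{-s}$ for integers $0\le s\le\lceil\log_2N\rceil$, together with one number $\omega>1$ exceeding all coordinates in $\mathcal W$. Put

$$\mathcal F=\{\mathbf b\in\Gamma^D: c_Z(\mathbf b)\le3\text{ for all }Z\in\mathcal Z\}.$$

Rounding $\mathbf w\in\mathcal W$ up to $\Gamma^D$ gives a member of $\mathcal F$. To see this, consider a minimizing term $w_{\ell j}n_j^\alpha$ of $c_Z(\mathbf w)\le1$. If $n_j^\alpha=0$, the term stays zero. Otherwise $w_{\ell j}\le1$ because counts are integers, and the term becomes at most $2w_{\ell j}n_j^\alpha+n_j^\alpha/N$. Summing over $\alpha$ gives at most 3.

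Assign each $\mathbf w$ to a maximal element of $\mathcal F$ that dominates it. The join of each resulting group is consistent and is dominated by that element, so by (5) its value of $c$ is $O(1)$. After scaling by $\lceil1/\varepsilon\rceil$, Lemma 2 serves the group with $O(1)$ partitions.

It remains to count the maximal elements $\mathbf b$. For each cell $d$, either $b_d=\omega$, or raising $b_d$ to the next number in $\Gamma$ violates the constraint of some $Z(d)\ni d$. In the second case $b_d$ is determined by the other coordinates in $Z(d)$. There are $O(1)$ ways to specify these cases and sets for all cells, so fix one.

Reveal the coordinates in a random order. A coordinate is determined by the earlier ones if it is specified to be $\omega$, or if it comes last in $Z(d)$. By (4), the expected number of such coordinates is at least

$$\sum_{\text{cells }(\ell,j)}\frac1{r_j(\ell)+1}=k(H_L-1).\tag{6}$$

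For some order, therefore, at most $\lfloor D-k(H_L-1)\rfloor=\lfloor k(L-H_L)\rfloor$ coordinates determine all the others. Each has $O(\log N)$ possible values, which proves the upper bound.

For the lower bounds, apply Lemma 4(ii) with $m=\Theta(\log N)$. The matching in Theorem 2 gives the exponent $\lfloor D/2\rfloor$. For the other exponent, let the first $k'$ classes use each of the $L!$ rankings equally often, and let the rest rank arbitrarily. Associate with each cell $(\ell,j)$, $j\le k'$, the set $B=\{\ell':r_j(\ell')\le r_j(\ell)\}$. By symmetry, every bin of a given $B$ has the same number of cells associated with $B$. These cells can thus be divided into sets having one cell in each bin of $B$, and each such set is a corner. As in (6), there are $k'(H_L-1)$ corners in all, so $e=k'(L-1)-k'(H_L-1)=k'(L-H_L)$. □

## 5. A search procedure for binary trees

Let $L=2$, $q=\lfloor k/2\rfloor$ and $\mu=\min\{n,\log_2N\}$, and assume $\mu\ge2$. A weight vector is now a pair of $k$-vectors $(\mathbf u,\mathbf v)$, supported on a set $P$ of classes and on its complement. The split $(T,A\setminus T)$ costs $\mathbf u\cdot\mathbf n(T)+\mathbf v\cdot\mathbf n(A\setminus T)$. Exchanging the bins does not affect impurity, so we may assume $|P|\le q$. The case $P=\emptyset$ calls only for the trivial split, which can be omitted because no split has greater impurity.

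Let $\eta=1/\lceil k/\varepsilon\rceil$. We allow infinite weights, with $0\cdot\infty=0$. For each $P$ with $1\le|P|\le q$, proceed as follows.

1. For each $j\in P$, sort the counts $n_j^\alpha$ in ascending order and form their positive partial sums. Keep the largest and, scanning downward, each sum that is at most half the last one kept. Let $G_j$ consist of $\infty$ and the numbers $s\eta/b$, where $b$ is a kept sum and $s\in\{1,\dots,4/\eta\}$.
2. For each choice of $u_j\in G_j$, $j\in P$, define $\phi_j(x)=\sum_\alpha\min\{\mathbf u\cdot\mathbf n^\alpha,\,xn_j^\alpha\}$ for $j\notin P$.
3. For each choice of $s_j\in\{1,\dots,1/\eta+q\}$, $j\notin P$, let $v_j$ be the largest $x\in[0,\infty]$ with $\phi_j(x)\le s_j\eta$.
4. List the split given by $T=\{\alpha:\mathbf u\cdot\mathbf n^\alpha<\mathbf v\cdot\mathbf n^\alpha\}$.

A split *respects* an ordering of $A$ if one of its bins is an initial segment.

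**Theorem 4.** *Fix $k$ and $\varepsilon>0$, and consider binary splits of matrices with at most $n$ values and at most $N$ examples.*

(i) *The procedure gives an $\varepsilon$-complete list of $O(\mu^q)$ splits in $O(\mu^qn\log n)$ arithmetic operations.*

(ii) *In the worst case, $\Theta(\mu^{q-1})$ orderings are necessary and sufficient for the splits respecting them to form an $\varepsilon$-complete list.*

(iii) *Given the matrix and a black box for $I$, an acceptable split can be found with $O(\mu^{q-1}\log\mu)$ adaptively chosen evaluations of $I$. For $k\ge4$, every deterministic algorithm needs $\Omega(\mu^{q-1})$ evaluations in the worst case, as $\mu\to\infty$.*

**Proof:** For (i), each $G_j$ has $O(\mu)$ members, and each $v_j$ can be found by sorting the breakpoints of $\phi_j$. This gives the stated bounds.

Let $(\mathbf u^0,\mathbf v^0)$ be strictly positive on the two supports. If $c(\mathbf u^0,\mathbf v^0)=0$, each value has counts only inside $P$ or only outside it, and every split listed for $P$ costs zero. Otherwise scale so that $c(\mathbf u^0,\mathbf v^0)=1$. Let $(S,A\setminus S)$ be a cheapest split, and put $\mathbf x=\mathbf n(S)$.

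For $j\in P$ with $x_j=0$, take $u_j=\infty$. If $x_j>0$, consider the first partial sum that is at least $x_j$. The preceding sum is smaller than $x_j$, so $S$ contains a value whose count is at least the last term added. The partial sum is therefore less than $2x_j$, and some kept sum $b$ satisfies $x_j\le b<4x_j$. Since $u_j^0x_j\le1$, rounding $u_j^0$ up to a multiple of $\eta/b$ gives some $u_j\in G_j$. It raises the cost of $S$ by at most $\eta$. Hence $c(\mathbf u,\mathbf v^0)\le1+|P|\eta$.

For $j\notin P$ we have $\phi_j(v_j^0)\le c(\mathbf u,\mathbf v^0)$. So some allowed $s_j$ gives $v_j\ge v_j^0$ and $\phi_j(v_j)\le\phi_j(v_j^0)+\eta$. As in Lemma 2, raising this coordinate increases $c$ by no more than it increases $\phi_j$. Thus $c(\mathbf u,\mathbf v)\le1+k\eta\le1+\varepsilon$. The listed split attains this cost, and it costs no more under the smaller weights $(\mathbf u^0,\mathbf v^0)$. Lemma 1(i) now applies.

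For (ii), fix all choices except one $u_j$, and let that weight decrease. The functions in Step 2 decrease, so $\mathbf v$ increases and $T$ grows. The list is therefore a union of $O(\mu^{q-1})$ chains of length $O(\mu)$, and each chain respects one ordering. Conversely, Lemma 4(ii) with $m=\Theta(\mu)$ gives a matrix with $O(m)$ values that requires $\Omega(m^q)$ splits. An ordering supplies only $O(m)$ of them.

For the upper bound in (iii), note that along a chain the impurity $F$ of the first bin is nondecreasing and the impurity $F'$ of the second is nonincreasing. Bisection finds $\gamma=\min\max\{F,F'\}$, and the least total on the chain lies in $[\gamma,2\gamma]$. For each $s=0,\dots,\lceil2/\varepsilon\rceil$, find by bisection the last split with $F\le s\varepsilon\gamma$, if there is one. One of these splits is within $\varepsilon\gamma$ of the least total. Searching every chain gives a factor $(1+\varepsilon)^2$, so it suffices to start from a smaller $\varepsilon$.

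For the lower bound, take integers $R>3q(1+\varepsilon)$, $M=2R$ and $m=\Theta(\mu)$. For $1\le j\le q$ and $0\le a\le2m$, create a value $(j,a)$ with $M^a$ examples of class $j$ and $M^{2m-a}$ of class $q+j$. For each $\mathbf t\in\{0,\dots,2m\}^q$ with sum $qm$, define

$$U_{\mathbf t}(\mathbf x)=\sum_{j\le q}M^{-t_j}x_j,\qquad U'_{\mathbf t}(\mathbf x)=\sum_{j\le q}M^{t_j-2m}x_{q+j},$$

and consider the impurity measures

$$I_*=R\min_{\mathbf t}\min\{U_{\mathbf t},U'_{\mathbf t}\},\qquad I_{\mathbf t}=\min\{I_*,U_{\mathbf t},U'_{\mathbf t}\}.$$

Under $I_{\mathbf t}$ the minimum total impurity is at most $\sum_{j,a}M^{-|a-t_j|}\le3q$. Under $I_*$ every split has impurity at least $R$. Indeed, if its bins attain their minima at $U_{\mathbf t}$ and $U'_{\mathbf t'}$, then $t'_j\ge t_j$ for some $j$, and both forms are at least 1 on the value $(j,t_j)$. If both bins use forms of the same kind, consider $(1,2m)$ or $(1,0)$ instead. So a split acceptable for $I_{\mathbf t}$ has a bin on which $I_{\mathbf t}\ne I_*$.

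Call $\mathbf t$ interior if $q\le t_j\le2m-q$ for all $j$. We claim that each $\mathbf x$ has $I_{\mathbf t}(\mathbf x)\ne I_*(\mathbf x)$ for only $O(1)$ interior $\mathbf t$. Suppose $y=U_{\mathbf t}(\mathbf x)<I_*(\mathbf x)$. If some term $M^{-t_j}x_j$ were at most $M^{-q}y$, we could lower $t_j$ by $q-1$ and raise the other entries by 1. That would give $I_*(\mathbf x)\le2Ry/M=y$, a contradiction. Hence all terms lie in $(M^{-q}y,\,y]$. So $\mathbf x$ determines each difference $t_j-t_{j'}$ to within $q$, and the sum of the entries is fixed. The same argument applies to $U'_{\mathbf t}$, and the claim follows.

Now run the algorithm on $I_*$. For each of the $\Omega(m^{q-1})$ interior $\mathbf t$, one of its queries or one of its two output bins must distinguish $I_{\mathbf t}$ from $I_*$. Otherwise it would return the same, unacceptable, split on $I_{\mathbf t}$. By the claim it makes $\Omega(m^{q-1})$ queries. □

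## 6. Examples

Table 1 shows the exponents for some values of $k$ and $L$. Every entry is exact. With the nine classes used in the simulations of Coppersmith et al. (1999), any fixed tolerance reduces the order of the list from $n^8$ to $n^4$.

*Table 1.* Worst-case order of the length of the shortest $\varepsilon$-complete list.

| $k$ | $L$ | $V(n,0)$ | $V(n,\varepsilon)$, fixed $\varepsilon>0$ | $E(N,\varepsilon)$, fixed $\varepsilon>0$ |
|---|---|---|---|---|
| 3 | 2 | $n^2$ | $n$ | $\log N$ |
| 4 | 2 | $n^3$ | $n^2$ | $(\log N)^2$ |
| 9 | 2 | $n^8$ | $n^4$ | $(\log N)^4$ |
| 3 | 3 | $n^5$ | $n^3$ | $(\log N)^3$ |
| 6 | 3 | $n^{11}$ | $n^6$ | $(\log N)^7$ |

A small example shows how pairs of classes create independent choices. Take four values with counts

$$\mathbf n^\alpha=(1,0,1,0),\quad\mathbf n^\beta=(0,1,0,1),\quad\mathbf n^\gamma=(0,0,10^4,10^4),\quad\mathbf n^\delta=(10^4,10^4,0,0),$$

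and the four measures

$$i(\mathbf p)=\min\{u_1p_1+u_2p_2,\;p_3/u_1+p_4/u_2\},\qquad u_1,u_2\in\{0.01,\,100\}.$$

The optimal split separates $\gamma$ from $\delta$. It puts $\alpha$ with $\gamma$ exactly when $u_1=0.01$, and $\beta$ with $\gamma$ exactly when $u_2=0.01$. Its impurity is $0.02$, while every other split has impurity at least $100$. No ordering is respected by both $(\{\gamma,\alpha\},\{\delta,\beta\})$ and $(\{\gamma,\beta\},\{\delta,\alpha\})$. Any single ordering, including the principal component ordering, therefore misses the optimum by a factor of at least 5000 for one of these measures.

## 7. Conclusions

For fixed $k$, $L$ and $\varepsilon>0$, a list that guarantees relative excess at most $\varepsilon$ for all concave impurity measures has worst-case length $\Theta(n^{\lfloor k(L-1)/2\rfloor})$. For binary trees, the number of orderings needed is bounded independently of the data exactly when $k\le3$. In this approximate sense, the two-class shortcut of Breiman et al. extends to three classes and no further.

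The implied constants grow rapidly with $k$ and $L$, and we have not shown that the dependence on $\varepsilon$ in Theorem 1 is optimal. When $L\ge3$ and $L!$ does not divide $k$, Theorem 3 can leave a gap in the exponent of $\log N$, bounded in terms of $L$. The lower bounds concern lists and searches that must work for a whole class of measures, and they do not apply to a method designed for the Gini index or entropy alone.

## References

Aviran, S. and Onn, S. 2002. Momentopes, the complexity of vector partitioning, and Davenport–Schinzel sequences. Discrete Comput. Geom., 27:409–417.

Breiman, L., Friedman, J.H., Olshen, R.A., and Stone, C.J. 1984. Classification and Regression Trees. Wadsworth.

Burshtein, D., Della Pietra, V., Kanevsky, D., and Nadas, A. 1992. Minimum impurity partitions. Ann. Statist., 20:1637–1646.

Chan, T.M., Larsen, K.G., and Pătraşcu, M. 2011. Orthogonal range searching on the RAM, revisited. Proc. 27th Symp. on Computational Geometry.

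Chou, P.A. 1991. Optimal partitioning for classification and regression trees. IEEE Trans. PAMI, 13:340–354.

Cicalese, F., Laber, E., and Murtinho, L. 2019. New results on information theoretic clustering. Proc. 36th Int. Conf. on Machine Learning.

Coppersmith, D., Hong, S.J., and Hosking, J.R.M. 1999. Partitioning nominal attributes in decision trees. Data Mining and Knowledge Discovery, 3:197–217.

Cover, T.M. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Elec. Comput., EC-14:326–334.

Laber, E., Molinaro, M., and Mello Pereira, F. 2018. Binary partitions with approximate minimum impurity. Proc. 35th Int. Conf. on Machine Learning, PMLR 80:2854–2862.

Laber, E. and Murtinho, L. 2019. Minimization of Gini impurity: NP-completeness and approximation algorithm via connections with the k-means problem. Electron. Notes Theor. Comput. Sci., 346.

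Matoušek, J. 1992. Reporting points in halfspaces. Comput. Geom., 2:169–186.

Papadimitriou, C.H. and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. Proc. 41st IEEE Symp. on Foundations of Computer Science.

Paturi, R., Pudlák, P., and Zane, F. 1997. Satisfiability coding lemma. Proc. 38th IEEE Symp. on Foundations of Computer Science.
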